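# Output Feedback $\mathcal H_2$ Model Matching with Sparsity and Delays: A Product Formula and the Growth of the Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper solves the output feedback $\mathcal H_2$ model matching problem for regular finite-dimensional plants, stable or not, when each measurement reaches each actuator after an arbitrary delay or never. For quadratically invariant patterns, the solution gives the optimal strictly proper linear time-invariant decentralized controller whenever a stabilizing one exists.

In discrete time, the quadratic program of earlier solutions is replaced by a product formula. At most three Riccati equations are needed, and their size does not depend on the delays. For a fixed plant, the remaining number of arithmetic operations is logarithmic in the largest finite delay. Also in discrete time, the optimal cost is determined up to constants that depend only on the plant. The exact order of convergence of delayed solutions to the sparse solution is found, and for finite delays a sharp bound on the controller order is given. In continuous time, a closed-form solution is obtained for arbitrary real delays.

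## 1 Introduction

In a networked control system, some measurements reach an actuator quickly, some slowly, and some not at all. Lamperski and Doyle [1] solved the $\mathcal H_2$ model matching problem for stable discrete-time plants, assuming that every measurement reaches every actuator within $N+1$ steps. Their solution consists of the centralized spectral factors and a quadratic program whose size grows with $N$. This paper drops that assumption, solves the resulting problem explicitly, and determines how the solution depends on the delays.

### 1.1 Related Work

Quadratic invariance turns decentralized control into convex model matching [3], and stabilizability under such constraints was characterized in [4]. With state feedback, sparsity and delays have been treated together [5], also under constraints on the closed loop [6]. With output feedback and no delays, explicit solutions are known for nested patterns [7, 8].

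In continuous time, a delay cannot be absorbed into a finite state. Exact methods exist for multiple input and output delays [9, 10] and for bilateral teleoperation [11]. Kashyap and Lessard [12] solved the case of dynamically decoupled agents whose links all have the same delay.

### 1.2 Existing Solutions

The closest work is the journal version [2] of [1]. It allows unstable plants but still requires all delays to be finite. It solves the quadratic program by an $N$-step Riccati recursion, and its controller has order $n+qN$ for a plant with $n$ states and $q$ measurements. Both papers observe numerically that the delayed optimum approaches the sparse optimum, and [2] leaves a formal comparison open.

Discrete-time patterns that combine sparsity and delays can be handled by vectorization [3], given a suitable initial stabilizing controller. The Riccati equation then grows with the delays.

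### 1.3 Contributions

All results assume a regular plant, as defined in Section 2.2. They concern model matching for any pattern, and feedback control for quadratically invariant patterns. The first four are in discrete time.

1. Theorem 1 gives the optimum as a product formula, with infinite delays allowed. For a fixed plant, the formula is built from the Riccati solutions in $O(\log N)$ arithmetic operations and runs in $O(\log N)$ operations per sample. Both counts are linear in $N$ in [2].
2. Theorem 2 determines one plus the optimal cost up to constant factors, uniformly over all delay matrices.
3. Theorem 3 answers the question left in [2]. It gives the exact order of convergence when the sparse problem is feasible, and the exact order of divergence when it is not.
4. For finite delays, Theorem 4 replaces $qN$ in the order bound by the weight of a maximum matching. For each delay matrix, some plant attains this bound.
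5. Theorem 5 solves the continuous-time problem, with coupled dynamics and unequal real delays allowed.

Several tools are borrowed. The vectorized system of Section 4 is that of [2], with a different choice of input; a related recursion appears in [13]. Cutting a linear quadratic problem at the delays follows [9] and [6]. The doubling step is Redheffer's star product [14], as used for Riccati equations in [15]. The product formula is a two-point boundary value analogue of the power-of-two factorization of recursive filters [16].

### 1.4 Overview

Section 2 states the problem, and Section 3 recalls the centralized factorization. Section 4 derives the product formula. Section 5 studies the dependence on the delays, and Section 6 treats continuous time. Examples and conclusions follow in Sections 7 and 8.

## 2 Problem

This section fixes notation and describes the constraints. Time is discrete except in Section 6.

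### 2.1 Preliminaries on $\mathcal H_2$

A strictly proper transfer matrix $V=\sum_{t\ge1}z^{-t}V_t$ is identified with its coefficient sequence. Matrices are identified with vectors by stacking columns, and $|\cdot|$ is the Euclidean norm. The $\mathcal H_2$ inner product is $\langle V,V'\rangle=\sum_t\operatorname{Tr}(V_t^TV'_t)$, with norm $\|\cdot\|$. The stable proper real rational matrices are denoted by $\mathcal{RH}_\infty$. The relation $f\asymp g$ means that $c^{-1}g\le f\le cg$ for a constant $c>0$.

### 2.2 Formulation

The plant has $n$ states, $p$ controls and $q$ measurements:

$$P=\left[\begin{array}{c|cc}A&B_1&B\\\hline C_1&0&D_{12}\\C&D_{21}&0\end{array}\right]=\begin{bmatrix}P_{11}&P_{12}\\P_{21}&G\end{bmatrix}.$$

It is assumed throughout to be *regular*, meaning that:

- $(A,B)$ is stabilizable and $(C,A)$ is detectable;
- $D_{12}^TD_{12}$ and $D_{21}D_{21}^T$ are positive definite;
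- for $|z|=1$, $\begin{bmatrix}A-zI&B\\C_1&D_{12}\end{bmatrix}$ has full column rank and $\begin{bmatrix}A-zI&B_1\\C&D_{21}\end{bmatrix}$ has full row rank.

Let $\mathcal Q$ be the set of all $Q=\mathcal K(I-G\mathcal K)^{-1}$, where $\mathcal K$ is a strictly proper real rational internally stabilizing controller. If $A$ is stable, then $\mathcal Q=z^{-1}\mathcal{RH}_\infty$.

A *pattern* is a sequence of subspaces $\mathcal Y_t\subset\mathcal Y_\infty\subset\mathbb R^{p\times q}$, $t\ge1$, with $\mathcal Y_t=\mathcal Y_\infty$ for $t>N$. The model matching problem is

$$J=\inf\left\{\|P_{11}+P_{12}QP_{21}\|^2:\ Q\in\mathcal Q,\ \ Q_t\in\mathcal Y_t\text{ for all }t\right\},\tag{1}$$

with $J=\infty$ if no $Q$ is feasible.

The pattern is *quadratically invariant* if $\mathcal KG\mathcal K$ obeys it whenever $\mathcal K$ does. In that case $\mathcal K$ obeys the pattern exactly when $Q$ does [3], so (1) is the decentralized control problem. Quadratic invariance is needed only for this interpretation.

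In [1] and [2], $\mathcal Y_\infty=\mathbb R^{p\times q}$. The formulation of [1] also permits constraints that couple different lags. Such constraints do not arise from communication delays and are not treated here.

### 2.3 Communication Delay Patterns

A *delay matrix* is any $d\in\{1,2,\dots,\infty\}^{p\times q}$. The entry $d_{ij}$ is the time that measurement $j$ needs to reach control $i$. The associated pattern is

$$\mathcal Y_t=\{M:\ M_{ij}=0\text{ whenever }d_{ij}>t\},$$

and its optimal cost is written $J(d)$. Here $N+1$ is the largest finite delay, with $N=0$ if there is none. These subspaces increase with $t$ and change at most $pq$ times.

## 3 Centralized Spectral Factorization

This section recalls the classical change of variables on which the solution rests. Let $X$ and $Y$ be the stabilizing solutions of

$$\begin{aligned}X&=C_1^TC_1+A^TXA-K^T\Omega K,&\Omega&=D_{12}^TD_{12}+B^TXB,&K&=-\Omega^{-1}(B^TXA+D_{12}^TC_1),\\Y&=B_1B_1^T+AYA^T-L\Psi L^T,&\Psi&=D_{21}D_{21}^T+CYC^T,&L&=-(AYC^T+B_1D_{21}^T)\Psi^{-1}.\end{aligned}$$

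With $R=(zI-A)^{-1}$, define, as in [1],

$$W_L^{-1}=\Omega^{1/2}(I-KRB),\qquad W_R^{-1}=(I-CRL)\Psi^{1/2},\qquad T=\Omega^{1/2}KRL\Psi^{1/2}.$$

The matrices $W_L$, $W_R$ and $W_LT$ are stable. Let $J_c=\operatorname{Tr}(B_1^TXB_1)+\operatorname{Tr}(\Omega KYK^T)$ be the centralized optimal cost.

**Lemma 1** (classical; see [17] and [2]). *The map $V\mapsto Q=W_L(V-T)W_R$ is a bijection from $z^{-1}\mathcal{RH}_\infty$ onto $\mathcal Q$, and $\|P_{11}+P_{12}QP_{21}\|^2=J_c+\|V\|^2$. The corresponding controller is*

$$\hat x_{t+1}=A\hat x_t+Bu_t-Le_t,\qquad e=y-C\hat x,\qquad u=K\hat x+\Omega^{-1/2}V\Psi^{-1/2}e.\tag{2}$$

*Proof.* By the Youla parametrization [17], (2) lists each strictly proper stabilizing controller once as $V$ ranges over $z^{-1}\mathcal{RH}_\infty$. Eliminating $\hat x$ gives $\Psi^{-1/2}e=W_R(y-Gu)$ and $W_L^{-1}u=(V-T)\Psi^{-1/2}e$. Since $u=Q(y-Gu)$, the formula for $Q$ follows.

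Under unit white noise, completion of squares shows that the stationary cost is $\operatorname{Tr}(B_1^TXB_1)+\mathbb E|\Omega^{1/2}(u_t-Kx_t)|^2$. The innovation $e$ is white with covariance $\Psi$. The error $x_t-\hat x_t$ has covariance $Y$ and is uncorrelated with earlier innovations. Substituting (2) gives the cost. ∎

## 4 Decentralized Model Matching

This section contains the main result. It is stated in terms of the system

$$\begin{aligned}E_{t+1}&=E_tA+Q_tC,&E_1&=0,\\F_{t+1}&=AF_t+B(E_tL-Q_t),&F_1&=L,\\V_t&=\Omega^{1/2}(KF_t-E_tL+Q_t)\Psi^{1/2}.\end{aligned}$$

With $\xi_t=(E_t,F_t)\in\mathbb R^{n(p+q)}$, write this as

$$\xi_{t+1}=\mathbf A\xi_t+\mathbf BQ_t,\qquad V_t=\mathbf C\xi_t+\mathbf DQ_t.\tag{3}$$

The matrix $\mathbf D$ is invertible, and $\mathbf A$ has the same eigenvalues as $A$. For a subspace $\mathcal Y$, let $\mathcal R(\mathcal Y)=\sum_{i\ge0}\mathbf A^i\mathbf B\mathcal Y$. Let $\mathcal W$ be the sum of $\mathcal R(\mathcal Y_\infty)$ and the stable spectral subspace of $\mathbf A$.

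Suppose that $\xi_1\in\mathcal W$. Inputs that obey the pattern then keep the state in $\mathcal W$. In the construction below and in Lemmas 3 and 4, the state is written in an orthonormal basis of $\mathcal W$, and $\mathbf A,\mathbf B,\mathbf C$ are compressed accordingly.

**Local data.** For a subspace $\mathcal Y\subset\mathcal Y_\infty$ with basis matrix $U$, let $\Theta=U(U^T\mathbf D^T\mathbf DU)^{-1}U^T$, with $\Theta=0$ if $\mathcal Y=\{0\}$. Then $\Pi=I-\mathbf D\Theta\mathbf D^T$ is an orthogonal projection. Set

$$a=\mathbf A-\mathbf B\Theta\mathbf D^T\mathbf C,\quad g=\mathbf B\Theta\mathbf B^T,\quad h=\mathbf C^T\Pi\mathbf C,\quad O=\begin{bmatrix}\Pi\mathbf C&-\mathbf D\Theta\mathbf B^T\end{bmatrix}.\tag{4}$$

**Tail.** Mark the data of $\mathcal Y_\infty$ by the subscript $\infty$. Let $Z\succeq0$ solve

$$Z=h_\infty+a_\infty^TZa_c,\qquad a_c=(I+g_\infty Z)^{-1}a_\infty\ \text{ stable}.\tag{5}$$

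**Doubling.** Cut $\{1,\dots,N\}$ into maximal runs on which $\mathcal Y_t$ is constant. Let run $k$ have length $N_k$ and local data $(a_{k,0},g_{k,0},h_{k,0})$ and $O_k$. Given $(a,g,h)=(a_{k,j},g_{k,j},h_{k,j})$, put $M=(I+gh)^{-1}$ and

$$(a_{k,j+1},\,g_{k,j+1},\,h_{k,j+1})=(aMa,\ g+aMga^T,\ h+a^ThMa),$$

$$S_{k,j}(z)=\begin{bmatrix}I&0\\hMa&M^Ta^T\end{bmatrix}+z^{-2^j}\begin{bmatrix}Ma&-Mga^T\\0&I\end{bmatrix}.$$

**Sweep.** Cut each run into blocks whose lengths are the distinct powers of two in the binary expansion of $N_k$. Number all the blocks $i=1,\dots,r$ in time order. Let block $i$ lie in run $k_i$, start at time $t_i$, and have length $2^{j_i}$. Write $(\bar a_i,\bar g_i,\bar h_i)$ for the triple with index $(k_i,j_i)$. Starting from $Z_{r+1}=Z$ and $\eta_1=\xi_1$, set

$$Z_i=\bar h_i+\bar a_i^TZ_{i+1}(I+\bar g_iZ_{i+1})^{-1}\bar a_i,\qquad\eta_{i+1}=(I+\bar g_iZ_{i+1})^{-1}\bar a_i\eta_i.\tag{6}$$

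**Theorem 1.** *For a regular plant and any pattern, Problem (1) is feasible if and only if $\xi_1\in\mathcal W$. In that case $J=J_c+\xi_1^TZ_1\xi_1$, and the unique solution is $Q^*=W_L(V^*-T)W_R$, where*

$$V^*=\sum_{i=1}^rz^{-t_i}O_{k_i}S_{k_i,0}(z)\cdots S_{k_i,j_i-1}(z)\begin{bmatrix}\eta_i\\Z_{i+1}\eta_{i+1}\end{bmatrix}+z^{-N}O_\infty\begin{bmatrix}I\\Za_c\end{bmatrix}(zI-a_c)^{-1}\eta_{r+1}.\tag{7}$$

*If $\mathcal Y_\infty=\mathbb R^{p\times q}$, then $\mathcal W$ is the whole space, $Z=0$, and the last term vanishes.*

*Let $w=n(p+q)+pq$ and $\ell=1+\sum_k(1+\lfloor\log_2N_k\rfloor)$. Given (3), $\mathcal W$ and $Z$, the data in (7) take $O(\ell w^3)$ arithmetic operations to compute. With delay lines, the controller (2) runs in $O(\ell qw^2)$ arithmetic operations per sample.*

The proof rests on three lemmas. Call a sequence $V$ *attainable* if it is square summable and is the output of (3) for an input with $Q_t\in\mathcal Y_t$ for all $t$.

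**Lemma 2.** *The output of (3) is $V=T+W_L^{-1}QW_R^{-1}$, and $\mathbf A_0=\mathbf A-\mathbf B\mathbf D^{-1}\mathbf C$ is stable. There is a constant $c_0$, depending only on the plant, such that*

$$\sum_{t\le H+1}|\xi_t|^2\le c_0\Big(|\xi_1|^2+\sum_{t\le H}|V_t|^2\Big)\tag{8}$$

*for every initial state, input and horizon $H$. If an attainable sequence exists, then $\xi_1\in\mathcal W$.*

**Lemma 3.** *Let $\xi_1\in\mathcal W$. Then (5) has a solution. Suppose that $(\xi_t,\mu_t)$ decays exponentially and satisfies*

$$\xi_{t+1}=a\xi_t-g\mu_{t+1},\qquad\mu_t=h\xi_t+a^T\mu_{t+1},\tag{9}$$

*with the local data of $\mathcal Y_t$ at time $t$. Then $V_t=O(\xi_t,\mu_{t+1})$ is attainable, and $\|V\|^2=\mu_1^T\xi_1$. Moreover, $\langle V,V'-V\rangle=0$ for every attainable $V'$.*

**Lemma 4.** *Let the times $\alpha\le t<\beta=\alpha+2^j$ lie in run $k$. For any prescribed $(\xi_\alpha,\mu_\beta)$, Equation (9) has a solution on these times such that*

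$$\xi_\beta=a_{k,j}\xi_\alpha-g_{k,j}\mu_\beta,\qquad\mu_\alpha=h_{k,j}\xi_\alpha+a_{k,j}^T\mu_\beta,$$

$$\sum_{t=\alpha}^{\beta-1}z^{-t}\begin{bmatrix}\xi_t\\\mu_{t+1}\end{bmatrix}=z^{-\alpha}S_{k,0}(z)\cdots S_{k,j-1}(z)\begin{bmatrix}\xi_\alpha\\\mu_\beta\end{bmatrix}.$$

*All inverses in the doubling step and in (6) exist.*

**Remark.** One always has $\ell\le N+1$. For a delay matrix with $N\ge2$, one has $\ell=O(pq\log N)$. When all delays are finite, the two centralized Riccati equations are the only ones needed, as in [1]. The counts refer to real arithmetic, and the storage in the delay lines still grows with $N$.

The theorem follows from the lemmas in this way. Lemma 2 shows that $\xi_1\in\mathcal W$ is necessary. Assume that it holds, and apply Lemma 4 on block $i$ with the boundary data $(\eta_i,Z_{i+1}\eta_{i+1})$. By (6), the final state is $\eta_{i+1}$ and the initial value of $\mu$ is $Z_i\eta_i$. Hence the solutions on consecutive blocks join.

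For $t>N$, continue with $\xi_{t+1}=a_c\xi_t$ and $\mu_t=Z\xi_t$, which satisfies (9) by (5). The result is an exponentially decaying solution of (9) whose output is (7). By Lemma 3, $V^*$ is the unique attainable sequence of least norm, and $\|V^*\|^2=\xi_1^TZ_1\xi_1$. Since $V^*\in z^{-1}\mathcal{RH}_\infty$, Lemmas 1 and 2 show that $Q^*$ is the unique solution of (1).

If $\mathcal Y_\infty$ is the whole space, stability of $\mathbf A_0$ shows that $\mathcal W$ is the whole space. The tail data are then $\Pi=0$ and $a_\infty=\mathbf A_0$. Thus $Z=0$, and the last term of (7) is zero.

The construction has $O(\ell)$ steps, each with a bounded number of products and inverses of size $O(w)$. The blocks of run $k$ contribute

$$O_k\big(b_0+S_{k,0}(b_1+S_{k,1}(b_2+\cdots))\big)$$

to (7), where each $b_j$ is zero or a constant vector times a pure delay. So (7), viewed as a filter with one input and $pq$ outputs, costs $O(\ell w^2)$ operations per sample. To implement (2), apply one copy to each component of $\Psi^{-1/2}e$ and add the relevant outputs.

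It remains to prove the lemmas.

*Proof of Lemma 2.* The recursions give $E=QCR$ and $F=RL+RB(EL-Q)$. Therefore

$$KF-EL+Q=KRL+(I-KRB)Q(I-CRL),$$

which is the first claim.

Choosing $Q_t$ so that $V_t=0$ shows that $\mathbf A_0$ is the map

$$(E,F)\mapsto\big(E(A+LC)-KFC,\ (A+BK)F\big).$$

This map is block triangular and stable. Since $\xi_{t+1}=\mathbf A_0\xi_t+\mathbf B\mathbf D^{-1}V_t$, the bound (8) follows.

If $V$ is attainable, then $\xi_t\to0$ by (8), while $\xi_t\equiv\mathbf A^{t-1}\xi_1$ modulo $\mathcal W$. Every eigenvalue of $\mathbf A$ on the quotient by $\mathcal W$ has modulus at least one. Hence $\xi_1\in\mathcal W$. ∎

*Proof of Lemma 3.* A Riccati equation of the form (5) has a positive semidefinite stabilizing solution if $(a_\infty,g_\infty)$ is stabilizable and $(h_\infty,a_\infty)$ is detectable [17]. Stabilizability follows from the definition of $\mathcal W$. Indeed, $g_\infty$ has range $\mathbf B\mathcal Y_\infty$, and $a_\infty$ differs from $\mathbf A$ by a feedback with values in $\mathcal Y_\infty$.

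For detectability, let $a_\infty\xi=\lambda\xi$ and $h_\infty\xi=0$ with $\xi\ne0$. At the state $\xi$, the input $-\Theta\mathbf D^T\mathbf C\xi$ gives the output $\Pi\mathbf C\xi=0$ and the next state $\lambda\xi$. So $\lambda$ is an eigenvalue of $\mathbf A_0$, and $|\lambda|<1$.

Now put $Q_t=-\Theta(\mathbf D^T\mathbf C\xi_t+\mathbf B^T\mu_{t+1})\in\mathcal Y_t$. Substituting (4) shows that (3) holds with the stated $V_t$, and that

$$\mu_t=\mathbf C^TV_t+\mathbf A^T\mu_{t+1},\qquad\mathbf D^TV_t+\mathbf B^T\mu_{t+1}\perp\mathcal Y_t.$$

For an attainable $V'$ with state $\xi'$ and input $Q'$, these relations give

$$V_t^TV'_t=(\mu_t-\mathbf A^T\mu_{t+1})^T\xi'_t-\mu_{t+1}^T\mathbf BQ'_t=\mu_t^T\xi'_t-\mu_{t+1}^T\xi'_{t+1}.$$

Summing and using $\xi'_t\to0$ yields $\langle V,V'\rangle=\mu_1^T\xi_1$. This holds in particular for $V'=V$, and both claims follow. ∎

*Proof of Lemma 4.* If $g,h\succeq0$, then $I+gh$ is invertible and

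$$(I+gh)^{-1}g=g^{1/2}(I+g^{1/2}hg^{1/2})^{-1}g^{1/2}\succeq0.$$

Likewise $h(I+gh)^{-1}\succeq0$. By induction, all $g_{k,j}$, $h_{k,j}$ and $Z_i$ are positive semidefinite, and the inverses exist.

The case $j=0$ is (9). For an interval of length $2^{j+1}$, apply the statement for $j$ to its two halves. With $(a,g,h)=(a_{k,j},g_{k,j},h_{k,j})$, the halves join if the midpoint values satisfy

$$\xi=a\xi_\alpha-g\mu,\qquad\mu=h\xi+a^T\mu_\beta.$$

Since $I-hMg=M^T$, the solution is

$$\xi=Ma\xi_\alpha-Mga^T\mu_\beta,\qquad\mu=hMa\xi_\alpha+M^Ta^T\mu_\beta.$$

Substituting into $\xi_\beta=a\xi-g\mu_\beta$ and $\mu_\alpha=h\xi_\alpha+a^T\mu$ gives the triple with index $j+1$.

The boundary data of the halves are $(\xi_\alpha,\mu)$ and $(\xi,\mu_\beta)$. These are the images of $(\xi_\alpha,\mu_\beta)$ under the two coefficients of $S_{k,j}$. The second half starts $2^j$ steps after the first, so adding the two sums appends the factor $S_{k,j}(z)$. ∎

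## 5 Dependence on the Delays

This section concerns delay matrices, and (3) is taken on its full state space. Only $2^{pq}$ subspaces can occur as $\mathcal Y_t$. A constant that depends on the plant and on one such subspace can therefore be chosen to depend on the plant alone. Such constants are denoted by $c$.

### 5.1 Growth of the Cost

Let $\lambda$ be an eigenvalue of $A$ with $|\lambda|\ge1$. Define the *index* $\kappa_\lambda(\mathcal Y)$ as the least $k\ge0$ for which some polynomial matrix $Q(z)$, with coefficients in the complexification of $\mathcal Y$, makes

$$GQ,\qquad QG,\qquad(z-\lambda)^kG+GQG\tag{10}$$

analytic at $\lambda$.

For $k=0$ these are the usual conditions for internal stability at $\lambda$. The index measures how far $\mathcal Y$ is from meeting them, in the spirit of decentralized fixed modes [18]. It depends only on $G$ and $\mathcal Y$, is at most $n$, and does not increase when $\mathcal Y$ grows. Let

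$$\tau_{\lambda,k}=\#\{t\ge1:\ \kappa_\lambda(\mathcal Y_t)\ge k\},\qquad k=1,\dots,n.$$

**Theorem 2.** *For a regular plant and every delay matrix $d$,*

$$1+J(d)\asymp1+\sum_{|\lambda|>1}\sum_k\tau_{\lambda,k}^{\,2k-2}\,|\lambda|^{2\tau_{\lambda,k}}+\sum_{|\lambda|=1}\sum_k\tau_{\lambda,k}^{\,2k-1},$$

*with constants that depend only on the plant. The sums run over eigenvalues of $A$ and over those $k$ with $\tau_{\lambda,k}\ge1$. The two sides are infinite together.*

Two lemmas are needed. Let $\Pi_\lambda$ be the spectral projection of $\mathbf A$ at $\lambda$, and complexify subspaces where necessary.

**Lemma 5.** *With $\delta_t=\operatorname{dist}(\mathbf A^{t-1}\xi_1,\mathcal R(\mathcal Y_t))$, one has $1+J(d)\asymp1+\sum_t\delta_t^2$, uniformly in $d$.*

**Lemma 6.** *The index $\kappa_\lambda(\mathcal Y)$ is the least $k$ such that $(\mathbf A-\lambda I)^k\Pi_\lambda\xi_1\in\mathcal R(\mathcal Y)$.*

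To deduce the theorem, fix $\mathcal Y$ and work in the quotient by $\mathcal R(\mathcal Y)$, with the quotient norm. This space is the direct sum of its spectral subspaces. So the squared norm of $\mathbf A^{t-1}\xi_1$ is comparable to the sum of the squared norms of its spectral components. The components with $|\lambda|<1$ decay exponentially and contribute at most $c$ to $\sum_t\delta_t^2$.

For $|\lambda|\ge1$ and $\kappa=\kappa_\lambda(\mathcal Y)$, Lemma 6 shows that the component equals

$$\sum_{i<\kappa}\binom{t-1}{i}\lambda^{t-1-i}(\mathbf A-\lambda I)^i\Pi_\lambda\xi_1.$$

The $\kappa$ vectors $(\mathbf A-\lambda I)^i\Pi_\lambda\xi_1$ form a Jordan chain in the quotient, so they are independent. The component is therefore zero if $\kappa=0$. Otherwise its norm is comparable to $t^{\kappa-1}|\lambda|^t$ for all $t\ge1$.

Since $\kappa_\lambda(\mathcal Y_t)$ is nonincreasing in $t$ and at most $n$, it follows that

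$$1+\sum_t\delta_t^2\asymp1+\sum_{|\lambda|\ge1}\sum_{k=1}^n\sum_{t=1}^{\tau_{\lambda,k}}t^{2k-2}|\lambda|^{2t}.$$

The innermost sum is comparable to its last term if $|\lambda|>1$, and to $\tau_{\lambda,k}^{2k-1}$ if $|\lambda|=1$. Lemma 5 now gives Theorem 2.

*Proof of Lemma 5.* The subspaces $\mathcal Y_t$ increase. Hence every input that obeys the pattern satisfies

$$\xi_t-\mathbf A^{t-1}\xi_1\in\mathcal R(\mathcal Y_t).\tag{11}$$

Thus $|\xi_t|\ge\delta_t$, and (8) gives the lower bound on $J(d)$.

For the upper bound, use pole placement to fix, for each $\mathcal Y$, a linear map $\Gamma_{\mathcal Y}$ with values in $\mathcal Y$ such that $\mathbf A+\mathbf B\Gamma_{\mathcal Y}$ is nilpotent on $\mathcal R(\mathcal Y)$. Apply $Q_t=\Gamma_{\mathcal Y_t}\xi_t$.

Consider a maximal interval $\alpha\le t<\beta\le\infty$ on which $\mathcal Y_t=\mathcal Y$. Write $\xi_t=\zeta_t+\zeta_t^\perp$ with $\zeta_t\in\mathcal R(\mathcal Y)$ and $\zeta_t^\perp\perp\mathcal R(\mathcal Y)$. By (11), $|\zeta_t^\perp|=\delta_t$. The component $\zeta_t$ obeys a fixed nilpotent recursion driven linearly by $\zeta_t^\perp$. Therefore

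$$\sum_{\alpha\le t<\beta}|\xi_t|^2\le c\Big(|\xi_\alpha|^2+\sum_{\alpha\le t<\beta}\delta_t^2\Big).$$

If $\beta$ is finite, then also $|\xi_\beta|\le c|\xi_{\beta-1}|$. There are at most $pq+1$ intervals, so induction over them gives $\sum_t|\xi_t|^2\le c(1+\sum_t\delta_t^2)$.

Since $|V_t|\le c|\xi_t|$, a bound of the same form holds for $\|V\|^2$. When it is finite, $V$ is attainable, and Section 4 gives $J(d)\le J_c+\|V\|^2$. ∎

*Proof of Lemma 6.* Let $f=(z-\lambda)^k$ and $Q=\sum_iQ^{(i)}z^i$, and put

$$\xi(z)=(zI-\mathbf A)^{-1}(f\xi_1+\mathbf BQ).$$

Up to a polynomial, $\xi(z)$ equals $(zI-\mathbf A)^{-1}\big(f(\mathbf A)\xi_1+\zeta\big)$, where $\zeta=\sum_i\mathbf A^i\mathbf BQ^{(i)}$. It is analytic at $\lambda$ exactly when $\Pi_\lambda(f(\mathbf A)\xi_1+\zeta)=0$. As $Q$ varies, $\zeta$ ranges over $\mathcal R(\mathcal Y)$, which is invariant under $\Pi_\lambda$. So some $Q$ makes $\xi$ analytic at $\lambda$ if and only if $f(\mathbf A)\Pi_\lambda\xi_1\in\mathcal R(\mathcal Y)$.

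It remains to show that $\xi$ is analytic at $\lambda$ exactly when the matrices (10) are. With $\Phi=fR+RBQCR$, the components of $\xi$ are $E=QCR$ and $F=\Phi L-RBQ$. The matrices (10) are $C(RBQ)$, $EB$ and $C\Phi B$. Both $\Delta_K=zI-A-BK$ and $\Delta_L=zI-A-LC$ are invertible at $\lambda$.

Suppose that $E$ and $F$ are analytic. The identity $\Phi\Delta_L=fI-FC$ shows that $\Phi$ is analytic. So is $RBQ=\Phi L-F$, and hence so are the matrices (10).

Conversely, suppose that the matrices (10) are analytic. The identities

$$\begin{aligned}\Delta_LRBQ&=BQ-LGQ,&E\Delta_K&=QC-QGK,\\C\Phi\Delta_K&=fC+GQC-(C\Phi B)K,&\Delta_L\Phi&=fI+BE-LC\Phi\end{aligned}$$

show in turn that $RBQ$, $E$, $C\Phi$ and $\Phi$ are analytic. Then $F$ is analytic as well. ∎

### 5.2 Delayed and Sparse Solutions

Fix a delay matrix $d$. In this subsection $N\ge1$ is a free parameter, and $d^N_{ij}=\min(d_{ij},N+1)$. The pattern $d^N$ is of the kind solved in [1, 2]. Let $V^N$ be its optimal parameter.

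**Theorem 3.** *Let the plant be regular.*

*(a) Suppose that $J(d)<\infty$, with optimal parameter $V^*$, and put $\varepsilon_N=\sum_{t>N}|V_t^*|^2$. Then*

$$\varepsilon_N\le J(d)-J(d^N)=\|V^*-V^N\|^2\le c\,\varepsilon_N,$$

*where $c$ depends only on the plant. If $V^*$ has finite impulse response, the gap is eventually zero. Otherwise, let $\rho<1$ be the largest modulus of a pole of $V^*$, and let $k$ be the largest order of a pole of that modulus. As $N\to\infty$,*

$$J(d)-J(d^N)\asymp N^{2k-2}\rho^{2N}.$$

*(b) Suppose that $J(d)=\infty$. Let $\sigma\ge1$ be the largest $|\lambda|$ with $\kappa_\lambda(\mathcal Y_\infty)>0$, and let $k$ be the largest such index with $|\lambda|=\sigma$. As $N\to\infty$,*

$$J(d^N)\asymp\begin{cases}N^{2k-2}\sigma^{2N},&\sigma>1,\\N^{2k-1},&\sigma=1.\end{cases}$$

*The constants in the two asymptotic statements may depend on $d$.*

*Proof.* (a) The sequence $V^*$ is attainable for $d^N$, so Lemma 3 gives the equality. The two patterns agree up to time $N$. After time $N$, the pattern $d^N$ allows any output, because $\mathbf D$ is invertible. Hence $V_t^N=0$ for $t>N$.

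Let $\Delta$ equal $V^*-V^N$ up to time $N$ and zero afterwards. Then

$$\|V^*-V^N\|^2=\varepsilon_N+\|\Delta\|^2,$$

which gives the lower bound. The truncation $V^N+\Delta$ of $V^*$ is attainable for $d^N$, so $\langle V^N,\Delta\rangle=0$.

Up to time $N$, $\Delta$ is an output of (3) from the zero state, with inputs in $\mathcal Y_t$. The state reached at time $N+1$ lies in $\mathcal R(\mathcal Y_N)$, and by (8) its norm is at most $c\|\Delta\|$. Continue with the feedback $\Gamma_{\mathcal Y_N}$ from Lemma 5, which obeys the pattern $d$. The state vanishes within $n(p+q)$ steps, so the additional output $\Delta'$ satisfies $\|\Delta'\|\le c\|\Delta\|$.

The sequence $V^*+\Delta+\Delta'$ is attainable for $d$. Hence $\langle V^*,\Delta+\Delta'\rangle=0$, and

$$\|\Delta\|^2=\langle V^*-V^N,\Delta\rangle=-\langle V^*,\Delta'\rangle\le c\sqrt{\varepsilon_N}\,\|\Delta\|.$$

This proves the upper bound.

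Finally, let $(\hat A,\hat B,\hat C)$ be a minimal realization of $V^*$. Observability gives $\varepsilon_N\asymp|\hat A^N\hat B|^2$, and controllability gives $|\hat A^N\hat B|\asymp|\hat A^N|$. The Jordan form of $\hat A$ yields the stated rate.

(b) By Lemma 6 and the stability of $\mathbf A_0$, every index of $\mathbb R^{p\times q}$ is zero. Therefore $\tau_{\lambda,j}(d^N)=\min(\tau_{\lambda,j}(d),N)$. This equals $N$ if $j\le\kappa_\lambda(\mathcal Y_\infty)$ and is bounded otherwise. The claim follows from Theorem 2. ∎

### 5.3 Controller Order

A *matching* is a set of entries $(i,j)$, no two of which share a row or a column. For a finite delay matrix, let $\nu(d)$ be the largest value of $\sum(d_{ij}-1)$ over a matching. Then $\nu(d)\le\min(p,q)N$, where $N+1$ is the largest delay.

**Theorem 4.** *For a regular plant and a finite delay matrix $d$, the optimal controller (2) has McMillan degree at most $n+\nu(d)$. For every finite $d$, equality holds for some regular plant for which $d$ is quadratically invariant.*

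*Proof.* Let $\mathcal L$ be the span of the matrices $z^{-t}e_ie_j^T$ with $1\le t<d_{ij}$, where $e_i$ are standard basis vectors. The constraints on $V$ are

$$\langle W_LVW_R,\Lambda\rangle=\langle W_LTW_R,\Lambda\rangle\qquad\text{for all }\Lambda\in\mathcal L.$$

The least-norm solution of finitely many linear equations lies in the span of their representing vectors. Hence, for some $\Lambda\in\mathcal L$,

$$V^*_t=\sum_{i,j\ge0}W_{L,i}^T\,\Lambda_{t+i+j}\,W_{R,j}^T,$$

where $W_{L,i}$ and $W_{R,j}$ are the impulse response coefficients. Insert a minimal realization $\Lambda_t=\hat C\hat A^{t-1}\hat B$, in which $\hat A$ is nilpotent. This gives

$$V_t^*=\Big(\sum_iW_{L,i}^T\hat C\hat A^i\Big)\hat A^{t-1}\Big(\sum_j\hat A^j\hat BW_{R,j}^T\Big),$$

so $\deg V^*\le\deg\Lambda$.

The McMillan degree of a strictly proper matrix is the degree of the least common denominator of all its minors [17]. Each entry $\Lambda_{ij}$ is a polynomial in $z^{-1}$ of degree at most $d_{ij}-1$. By the Leibniz formula, each minor is a polynomial in $z^{-1}$ of degree at most $\nu(d)$. Thus $\deg\Lambda\le\nu(d)$, and (2) adds $n$ states.

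For equality, take an optimal matching $\mathcal M$ of size $n=\min(p,q)$. Choose $A=\frac12I$, $B=0$, $C=0$, $D_{12}=I$ and $D_{21}=I$, with

$$P_{11}=(z-\tfrac12)^{-1}\sum_{(i,j)\in\mathcal M}e_ie_j^T.$$

Since $G=0$, every pattern is quadratically invariant. The optimal controller is the projection of $-P_{11}$ onto the pattern. Its nonzero entries are $-(2z)^{1-d_{ij}}/(z-\frac12)$ for $(i,j)\in\mathcal M$, so its degree is $\sum_{\mathcal M}d_{ij}=n+\nu(d)$. ∎

## 6 Continuous Time

This section adapts Theorem 1 to delays $d_{ij}\in[0,\infty]$, which need not be commensurate.

Regularity and stability now refer to the imaginary axis and the open left half-plane. Let $K$ and $L$ be the centralized LQG gains, let $J_c$ be the centralized cost, and put $\Omega=D_{12}^TD_{12}$ and $\Psi=D_{21}D_{21}^T$. Define $W_L$, $W_R$ and $T$ as before, with $s$ in place of $z$.

The classical counterpart of Lemma 1 is as follows [17]; see [12] for the Youla parametrization with delays. The stabilizing controllers of finite cost are given by the differential form of (2), with real $V\in\mathcal H_2\cap\mathcal H_\infty$ that need not be rational. They satisfy $Q=W_L(V-T)W_R$, and their cost is $J_c+\|V\|^2$.

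The model matching problem is to minimize this cost subject to $Q_{ij}(t)=0$ for almost all $t<d_{ij}$, where $Q(t)$ is the impulse response. Suppose that $d_{ki}+d_{jl}\ge d_{kl}$ for all $k,l$ whenever $G_{ij}\ne0$. Then the pattern is quadratically invariant, and the constraint is equivalent to the same constraint on $\mathcal K$. Indeed, the Neumann series that link $\mathcal K$ and $Q$ converge on a right half-plane, and each of their terms obeys the pattern.

Define $\mathbf A,\mathbf B,\mathbf C,\mathbf D$, $\xi_1$ and $\mathcal W$ as in Section 4. If $\xi_1\in\mathcal W$, compress to $\mathcal W$ and form the local data (4). Let $Z$ be the stabilizing solution of

$$a_\infty^TZ+Za_\infty-Zg_\infty Z+h_\infty=0.$$

Let $t_0=0$, and let $t_1<\dots<t_r$ be the distinct positive finite delays. Give the subscript $k$ to the local data on $[t_{k-1},t_k)$. Starting from $Z_r=Z$ and $\eta_0=\xi_1$, define

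$$H_k=\begin{bmatrix}a_k&-g_k\\-h_k&-a_k^T\end{bmatrix},\qquad\begin{bmatrix}U_k\\U_k'\end{bmatrix}=e^{-(t_k-t_{k-1})H_k}\begin{bmatrix}I\\Z_k\end{bmatrix},$$

$$Z_{k-1}=U_k'U_k^{-1},\qquad\eta_k=U_k^{-1}\eta_{k-1},\qquad b_k=\begin{bmatrix}\eta_k\\Z_k\eta_k\end{bmatrix}.$$

**Theorem 5.** *For a regular continuous-time plant and any $d\in[0,\infty]^{p\times q}$, the model matching problem is feasible if and only if $\xi_1\in\mathcal W$. In that case the quantities above exist, the optimal cost is $J_c+\xi_1^TZ_0\xi_1$, and the unique optimal parameter is*

$$V^*=\sum_{k=1}^rO_k(sI-H_k)^{-1}\big(e^{-st_{k-1}}b_{k-1}-e^{-st_k}b_k\big)+e^{-st_r}O_\infty\begin{bmatrix}I\\Z\end{bmatrix}(sI-a_\infty+g_\infty Z)^{-1}\eta_r.$$

*Proof.* The algebra in Lemma 2 shows that the impulse responses satisfy

$$\dot\xi=\mathbf A\xi+\mathbf BQ,\qquad V=\mathbf C\xi+\mathbf DQ,\qquad\xi(0)=\xi_1,$$

and that $\mathbf A_0$ is Hurwitz. If $V\in L_2$, then $\xi$ and $\dot\xi$ are in $L_2$, so $\xi(t)\to0$. Under the constraint, $\xi(t)\equiv e^{t\mathbf A}\xi_1$ modulo $\mathcal W$. The quotient has no stable eigenvalue, so feasibility forces $\xi_1\in\mathcal W$.

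Assume that $\xi_1\in\mathcal W$. The stabilizability and detectability arguments of Lemma 3 apply with the Hurwitz matrix $\mathbf A_0$. Hence $Z\succeq0$ exists.

Along the flow of $H_k$,

$$\tfrac{d}{dt}\,\mu^T\xi=-\xi^Th_k\xi-\mu^Tg_k\mu.\tag{12}$$

Suppose that the quadratic form of $Z_k$ is nonnegative, and let $U_k\eta=0$. The trajectory that ends at $(\eta,Z_k\eta)$ then starts with $\xi=0$. Integrating (12) forces $g_k\mu\equiv0$. Thus $\dot\xi=a_k\xi$, so $\xi\equiv0$ and $\eta=0$. Hence $U_k$ is invertible. By (12), the quadratic form of $Z_{k-1}$ is nonnegative, and the backward induction continues.

By construction, the flow of $H_k$ carries $b_{k-1}$ to $b_k$. After $t_r$, continue with $\dot\xi=(a_\infty-g_\infty Z)\xi$ and $\mu=Z\xi$. This gives a continuous, exponentially decaying trajectory $(\xi,\mu)$. The input $Q=-\Theta(\mathbf D^T\mathbf C\xi+\mathbf B^T\mu)$ obeys the pattern and produces the output $O(\xi,\mu)$. This output lies in $L_1\cap L_2$, and its Laplace transform is the stated $V^*$. In particular, $V^*\in\mathcal H_2\cap\mathcal H_\infty$.

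Substituting (4) gives $-\dot\mu=\mathbf C^TV^*+\mathbf A^T\mu$ and $\mathbf D^TV^*+\mathbf B^T\mu\perp\mathcal Y_t$. For any feasible $V'$ with state $\xi'$, it follows that $V^*(t)^TV'(t)=-\frac{d}{dt}\mu^T\xi'$. Integration yields

$$\langle V^*,V'\rangle=\xi_1^TZ_0\xi_1=\|V^*\|^2.$$

Therefore $\|V'\|^2=\|V^*\|^2+\|V'-V^*\|^2$, which proves optimality and uniqueness. ∎

## 7 Examples

The following discrete-time examples can be checked by hand.

### 7.1 A Single Loop

Let $A=\theta\in(0,2)$ and $B_1=B=C_1=C=D_{12}=D_{21}=1$, with $d=N+1$. Then $X=Y=0$, $K=L=-1$ and $T=1/(z-\theta)$, so

$$J=\sum_{t=0}^{N-1}\theta^{2t}.$$

The cost is bounded, linear or exponential in $N$ according as $\theta<1$, $\theta=1$ or $\theta>1$, in agreement with Theorem 2.

This example also shows that the logarithm in Theorem 1 is needed to compute $J$ exactly. Consider an algorithm with a bounded number of arithmetic operations and comparisons. Some branch is followed for infinitely many $\theta$, so it must produce a polynomial of degree $2N-2$. Each operation at most doubles the largest degree of the rational functions computed so far. For $N\ge2$, at least $\log_2(2N-2)$ operations are therefore required.

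### 7.2 Simple Unstable Poles

Suppose that $G$ has a simple pole at $\lambda$, with $|\lambda|\ge1$ and residue $G_\lambda$. The first two matrices in (10) are analytic exactly when $G_\lambda Q(\lambda)=0$ and $Q(\lambda)G_\lambda=0$. The principal part of $G+GQG$ is then

$$\frac{G_\lambda+G_\lambda Q'(\lambda)G_\lambda}{z-\lambda}.$$

So the index is zero if $\mathcal Y$ contains a generalized inverse of $G_\lambda$ over $\mathbb C$, and it is one otherwise. When $G_\lambda$ has rank one, this gives

$$\tau_{\lambda,1}=\min\{d_{ij}:\ (G_\lambda)_{ji}\ne0\}-1.$$

Thus the contribution of the mode is set by the fastest link from a sensor that sees it to an actuator that moves it.

### 7.3 A Two-Player Chain

For repeated poles, slower links can dominate. Take a regular plant with $B=C=I$ and

$$A=\begin{bmatrix}\lambda&1\\0&\lambda\end{bmatrix},\qquad d=\begin{bmatrix}m+1&m'+1\\\infty&m+1\end{bmatrix},\qquad\lambda\ge1,\quad1\le m\le m'\le2m+3.$$

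The pattern is quadratically invariant. It passes through three subspaces.

- For $\mathcal Y=\{0\}$, the index is 2.
- For diagonal $\mathcal Y$, analyticity of $QG$ forces $(z-\lambda)^2$ to divide $Q_{11}$, so $(G+GQG)_{11}$ keeps its pole. The choice $Q=\operatorname{diag}(-(z-\lambda)^2,0)$ satisfies (10) with $k=1$. The index is 1.
- For upper triangular $\mathcal Y$, the choice $Q=-(zI-A)$ shows that the index is 0.

Hence $\tau_{\lambda,2}=m$ and $\tau_{\lambda,1}=m'$. Theorem 2 gives

$$1+J(d)\asymp\begin{cases}m^2\lambda^{2m}+\lambda^{2m'},&\lambda>1,\\m^3,&\lambda=1.\end{cases}$$

For $\lambda>1$ and $m'=2m$, the cost is of order $\lambda^{4m}$, although each player closes a local loop within $m+1$ steps.

## 8 Conclusion

For regular plants, output feedback $\mathcal H_2$ model matching with arbitrary sparsity and delays has an explicit solution in both discrete and continuous time. The solution uses only matrices whose size is independent of the delays. In discrete time, the growth of the cost is governed by finitely many indices at the unstable poles, and delayed solutions approach a feasible sparse solution at the rate of its own tail.

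Several questions remain. The constants in Theorem 2 are not explicit and may be large for large networks. The realization (2) has the required input-output delays under quadratic invariance, but its division among the agents has not been studied. Without quadratic invariance, the results solve the model matching problem only.
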